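\documentclass[nonacm]{acmart}

\usepackage{amsfonts,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ctx}{\mathcal{C}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\Seq}{\Sigma^{\mathrm{eq}}_{\varepsilon}}
\newcommand{\Smat}{\Sigma^{\mathrm{Mat}}_{L}}

\begin{document}

\title{The Price of Correlation in Bayesian Fixed-Budget Contextual Ranking and Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian process (GP) models are used in contextual ranking and selection because correlation between contexts is expected to save samples. We show that correlation can also raise the budget that every policy needs, and we determine by how much. We consider $m$ contexts, a fixed number of alternatives whose rewards are independent draws from a centered unit-variance GP, and Gaussian noise of fixed variance. The goal is to bring the prior-averaged probability of false selection below a small target $\delta$ with a hard budget. If every two contexts have correlation $1-\varepsilon^2$, and $\varepsilon/\delta$ exceeds a suitable constant, the optimal budget has order $\delta^{-2}+m/(\varepsilon\delta)$. This order grows with the correlation, until no policy improves on equal allocation with sample means by more than a constant factor. The largest ratio between the budget for a correlated prior and the budget for independent contexts has order $m$. For the Mat\'ern kernel of smoothness $\nu\neq1$ on a regular grid of dimension $d>\alpha=\min\{\nu,1\}$, the largest ratio over length-scales and targets has order $m^{\alpha(d-\alpha)/(\nu d)}$. The lower bounds hold for all adaptive policies, including those that know the prior.
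\end{abstract}

\maketitle

\section{INTRODUCTION}

In fixed-budget Ranking \& Selection (R\&S), a decision maker divides a given number of noisy evaluations among several alternatives and then names the best one. In contextual R\&S, a best alternative must be named for each of $m$ contexts, and all contexts draw on the same budget. Performance is measured by the probability of false selection ($PFS$), either averaged or maximized over the contexts \cite{Gao2019,Li2020,Shen2021}.

Similar contexts tend to have similar rewards, which suggests a Gaussian process (GP) model \cite{Pearce2018}. Cakmak, Gao, and Zhou \cite{Cakmak2022} give each alternative its own GP and propose the GP-C-OCBA policy. They find that correlation leaves the large deviations rate unchanged, and they analyze the limiting allocation for independent contexts. They then argue informally that correlation pays off at finite budgets, since an observation of one context also informs the others \cite[Section 6.2]{Cakmak2022}. One may hope to turn this argument into a guarantee. For example, a budget that suffices for independent contexts should suffice for correlated ones, and strong correlation should let a GP policy do much better than equal allocation.

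In this work, we show that neither guarantee holds in general, for any policy, even when the rewards are drawn from the GP prior and the policy knows that prior. The reason is that correlation has a second effect. False selections come from contexts in which two alternatives are nearly tied. When contexts are independent, few of them are nearly tied at once, and the budget can be concentrated on those few. Correlation makes the near ties occur together. They then compete for the same budget, while the small differences that decide them must still be learned separately.

Much of the recent work on the limits of fixed-budget R\&S concerns error exponents at a fixed reward function \cite{Degenne2023,Goldberger2026,LiWan2026}. We use the prior-averaged criterion of Atsidakou et al.\ \cite{Atsidakou2022}. For a single context, their lower bound and the upper bounds of Nguyen et al.\ \cite{Nguyen2025} give a budget of order $\delta^{-2}$ for error $\delta$, up to logarithms. The upper bounds in \cite{Nguyen2025} also cover correlated alternatives under static allocations. If only the expected number of samples is limited, the order drops to $\delta^{-1}$ \cite{Jang2024,Russo2026}. With covariates, Li, Gao, and Du \cite{LiGaoDu2022} bound the integrated $PFS$ of GP predictions under a fixed sampling distribution. For the related problem of level set estimation, \cite{Shekhar2019} gives multiscale upper bounds under a GP prior, and \cite{Mason2021} gives instance-dependent bounds. Our use of bump functions and of refinement near the decision boundary comes from nonparametric active learning \cite{Castro2008,Minsker2012}. We know of no earlier result showing that correlation across contexts raises the order of the optimal budget.

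All of our results assume a fixed number of alternatives, a common centered unit-variance prior, a fixed noise variance, and a small target $\delta$. The contributions are the following.
\begin{itemize}
\item For contexts with common correlation $1-\varepsilon^2$, we show that the optimal budget has order $\delta^{-2}+m/(\varepsilon\delta)$ whenever $\varepsilon/\delta$ exceeds a constant. At the end of this range, equal allocation with sample means is optimal up to a constant factor.

\item We define the price of correlation as the largest ratio of the optimal budget to that for independent contexts. Over all priors, it has order $m$.

\item For Mat\'ern kernels with $\nu\ne1$ on a grid of dimension $d>\min\{\nu,1\}$, we find the optimal budget at every length-scale up to a logarithmic factor, and the price up to a constant factor. For $\nu=5/2$, the smoothness used in the experiments of \cite{Cakmak2022}, and $d\ge2$, the price has order $m^{2(d-1)/(5d)}$.
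\end{itemize}

\section{PROBLEM FORMULATION}

There are $K\ge2$ alternatives and a set $\Ctx$ of $m$ contexts. Evaluating alternative $k$ in context $c$ returns the reward $F(k,c)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. The best alternative is $\pi^*(c)=\arg\max_k F(k,c)$.

A policy with budget $B$ makes at most $B$ evaluations on every sample path and then reports $\pi^B(c)$ for each $c$. It may be adaptive and randomized, and it may know the prior and the target. We write
\begin{equation*}
PFS(c)=P\big(\pi^B(c)\neq\pi^*(c)\big),\qquad
PFS_E=\frac1m\sum_{c\in\Ctx}PFS(c),\qquad
PFS_M=\max_{c\in\Ctx}PFS(c).
\end{equation*}
Here the probability includes the draw of $F$ from the prior, so $PFS(c)$ is the prior average of the quantity studied in \cite{Cakmak2022}.

For a prior covariance $\Sigma$, let $B^*_\sim(\Sigma,\delta)$ be the least budget for which some policy has $PFS_\sim\le\delta$, where $\sim$ is either $E$ or $M$. Since $B^*_E\le B^*_M$, we prove lower bounds for $PFS_E$ and upper bounds for $PFS_M$. Every result then holds for both.

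We write $x\lesssim y$ if $x$ is at most a constant times $y$, and $x\asymp y$ if also $y\lesssim x$. Constants may depend on $K$ and $\sigma$, and for Mat\'ern kernels on $\nu$ and $d$. They never depend on $m$, $\delta$, the correlation level, or the length-scale.

\section{STATISTICAL MODEL}

Following \cite{Cakmak2022}, we give each alternative a separate GP over the contexts. The next assumption is in force throughout.

\begin{assumption}\label{as:model}
The vectors $F(1,\cdot),\dots,F(K,\cdot)$ are independent with law $\mathcal N(0,\Sigma)$, and $\Sigma(c,c)=1$ for all $c\in\Ctx$.
\end{assumption}

Each context, taken alone, therefore poses the same problem under every $\Sigma$. Only the dependence between contexts changes. We use
\begin{equation*}
\rho(c,c')=\sqrt{1-\Sigma(c,c')^2}
\end{equation*}
for the standard deviation of $F(k,c')$ given $F(k,c)$. For $h\in\mathbb R^{\Ctx}$, the reproducing kernel norm is $\|h\|_\Sigma=\min\{|z|:\Sigma^{1/2}z=h\}$. Equivalently, it is the least constant such that $|y^\top h|\le\|h\|_\Sigma\,(y^\top\Sigma y)^{1/2}$ for all $y$.

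We study two families of priors. The first is the equicorrelated family
\begin{equation*}
\Seq=(1-\varepsilon^2)\mathbf 1\mathbf 1^\top+\varepsilon^2I,\qquad 0\le\varepsilon\le1.
\end{equation*}
It describes a shared effect plus context-specific effects of size $\varepsilon$, and $\varepsilon=1$ gives independent contexts. It also results from applying an isotropic squared exponential or Mat\'ern kernel to one-hot encoded contexts. For $\varepsilon>0$ it is positive definite, as required in \cite{Cakmak2022}.

The second is the Mat\'ern family with smoothness $\nu$ and length-scale $L$ \cite[Section 4.2]{Rasmussen2006},
\begin{equation*}
\Smat(c,c')=\int_{\mathbb R^d}e^{\mathrm i\langle\omega,c-c'\rangle/L}S(\omega)\,d\omega,
\qquad S(\omega)\propto(2\nu+|\omega|^2)^{-\nu-d/2},
\end{equation*}
where $S$ is a probability density. This kernel is a positive decreasing function of $|c-c'|/L$. We use it in the following setting.

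\begin{assumption}\label{as:matern}
The number $m$ is the $d$-th power of an integer, and $\Ctx$ is the regular grid of spacing $m^{-1/d}$ in $(0,1]^d$. The smoothness $\nu>0$ satisfies $\nu\neq1$, and $d>\alpha:=\min\{\nu,1\}$.
\end{assumption}

The following properties are standard in nature. We prove them in the appendix because we need them uniformly in $L$.

\begin{lemma}\label{lem:matern}
Under Assumption \ref{as:matern}, let $\Sigma=\Smat$ and $0<r\le L$.
\begin{enumerate}
\item[(a)] $\rho(c,c')\asymp\min\{1,(|c-c'|/L)^\alpha\}$.
\item[(b)] For each $c$ there is $h:\Ctx\to[0,1]$ with $h(c)=1$, $h(x)=0$ for $|x-c|\ge r$, and $\|h\|_\Sigma^2\lesssim(r/L)^{-2\nu}$.
\item[(c)] If a nonempty set $Q\subset\Ctx$ lies in a cube of side $r$, there are $q\lesssim1$ points $x_1,\dots,x_q\in Q$ and functions $\lambda_j:Q\to[-1,1]$ with $\sum_j\lambda_j=1$ such that
\begin{equation*}
\mathrm{Var}\Big(F(k,x)-\sum_j\lambda_j(x)F(k,x_j)\Big)\lesssim(r/L)^{2\nu}\quad\text{for all }x\in Q.
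\end{equation*}
\end{enumerate}
\end{lemma}

\section{THE PRICE OF CORRELATION}

In this section, we state the main results. The first gives the range of the optimal budget over all priors, and shows that the equicorrelated family reaches both ends of it.

\begin{theorem}\label{thm:eq}
Under Assumption \ref{as:model}, there is $\delta_0\in(0,1)$, depending only on $K$ and $\sigma$, such that the following hold for all $m$ and all $0<\delta\le\delta_0$.
\begin{enumerate}
\item[(i)] For every $\Sigma$, we have $\delta^{-2}\lesssim B^*_\sim(\Sigma,\delta)\lesssim m\delta^{-2}$. Equal allocation with sample means achieves the upper bound.
\item[(ii)] If $\delta/\delta_0\le\varepsilon\le1$, then
\begin{equation*}
B^*_\sim(\Seq,\delta)\asymp\frac1{\delta^2}+\frac{m}{\varepsilon\delta}.
\end{equation*}
In particular, $B^*_\sim(I,\delta)\asymp\delta^{-2}(1+m\delta)$.
\item[(iii)] If $0\le\varepsilon\le\delta_0\delta$, then $B^*_\sim(\Seq,\delta)\asymp\delta^{-2}$.
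\end{enumerate}
\end{theorem}

Part (i) is close to the single-context results of \cite{Atsidakou2022,Nguyen2025}. The main statement is part (ii). For the target $\delta=\delta_0/m$, independent contexts need order $m^2$ samples, and so do perfectly correlated contexts. Contexts with correlation $1-m^{-2}$ need order $m^3$.

The idea behind (ii) is as follows. With probability of order $\varepsilon$, the shared effects of the two leading alternatives are within $\varepsilon$ of each other. On that event, a fraction of order $\delta/\varepsilon$ of the contexts have a gap of order $\delta$. A policy cannot give up on these contexts, because together they contribute order $\delta$ to $PFS_E$. Each of them takes order $\delta^{-2}$ samples of its own to resolve.

The same effect occurs for a smooth kernel in a fixed dimension.

\begin{theorem}\label{thm:matern}
Under Assumptions \ref{as:model} and \ref{as:matern}, let
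\begin{equation*}
\Lambda=\max\{1,L^\alpha\},\qquad u=\Lambda m\delta,\qquad
v=\min\big\{m,\ \Lambda L^{-d}\delta^{-(d-\alpha)/\nu}\big\}.
\end{equation*}
After decreasing $\delta_0$ to a value that also depends on $\nu$ and $d$, we have, for all $L>0$ and $0<\delta\le\delta_0$,
\begin{equation*}
\frac{1+\min\{u,v\}}{\delta^2}\ \lesssim\ B^*_\sim(\Smat,\delta)\ \lesssim\
\frac{1+\min\{u,v\}\log^4(2+v/u)}{\delta^2}.
\end{equation*}
\end{theorem}

Informally, given that one context is nearly tied, $u$ counts the other contexts that are nearly tied with it, and $v$ counts the patches along the decision boundary that must be learned separately. Increasing $L$ beyond $1$ lowers the number of patches, which is the familiar benefit of correlation. It also raises $u$. For $\delta=\delta_0/m$, the budget is $\lesssim m^2\log^4(2m)$ when $L\le1$ and has order $m^2$ when $L\ge m^{1/\nu}$. In between it is polynomially larger, as we show next.

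For a family $\mathcal S$ of priors, define
\begin{equation*}
\mathrm{Price}(\mathcal S)=\sup_{\Sigma\in\mathcal S}\ \sup_{0<\delta\le\delta_0}\frac{B^*_\sim(\Sigma,\delta)}{B^*_\sim(I,\delta)}.
\end{equation*}
The logarithm in Theorem \ref{thm:matern} does not affect the order of this quantity.

\begin{corollary}\label{cor:price}
Under Assumption \ref{as:model}, the family of all $m\times m$ correlation matrices has price $\asymp m$. If Assumption \ref{as:matern} also holds, then
\begin{equation*}
\mathrm{Price}\big(\{\Smat:L>0\}\big)\asymp m^\gamma,\qquad
\gamma=\frac{\alpha}{\nu}\Big(1-\frac\alpha d\Big)=
\begin{cases}1-\nu/d,&\nu<1,\\ (d-1)/(\nu d),&\nu>1.\end{cases}
\end{equation*}
\end{corollary}

\begin{proof}
Theorem \ref{thm:eq}(i) bounds every ratio by a constant times $m$. Part (ii), with $\delta=\delta_0/m$ and $\varepsilon=1/m$, attains this order.

For the Mat\'ern family, take $\delta=\delta_0/m$ and $L=m^{\gamma/\alpha}$. Then $u\asymp v\asymp m^\gamma$ and $B^*_\sim(I,\delta)\asymp\delta^{-2}$, so the price is $\gtrsim m^\gamma$.

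For the converse, note that $\min\{u,v\}\log^4(2+v/u)\lesssim u^{1-\theta}v^\theta$ for any fixed $\theta\in(0,1)$. It suffices to bound the right side by $m^\gamma(1+m\delta)$. If $L\le1$, take $\theta=\gamma$ and use $v\le m$ to get $u^{1-\theta}v^\theta\le m^\gamma(m\delta)^{1-\gamma}$. If $L>1$, take $\theta=\alpha/d$. The powers of $L$ cancel, and
\begin{equation*}
u^{1-\theta}v^\theta\le(m\delta)^{1-\alpha/d}\delta^{-\gamma}=m^\gamma(m\delta)^{1-\alpha/d-\gamma}.
\end{equation*}
In both cases the exponent of $m\delta$ lies in $[0,1]$, which gives the bound.
\end{proof}

These results limit the finite-budget guarantees that can be added to \cite{Cakmak2022}. The lower bounds cover GP-C-OCBA, the integrated knowledge gradient \cite{Pearce2018}, and any modification of them, with or without hyper-parameter training. At $\varepsilon=\delta/\delta_0$, none of these improves on equal allocation by more than a constant factor, although the correlation tends to one as $\delta\to0$. Throughout the range of Theorem \ref{thm:eq}(ii), the optimal order is attained by a policy that uses only sample means. The results do not say that ignoring a correct prior is beneficial, and they do not rank GP-C-OCBA against its sample-mean counterpart from \cite{Gao2019}.

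\section{A LOWER BOUND FOR ADAPTIVE POLICIES}

In this section, we give a general lower bound that applies to both families. The proofs are in the appendix. Let
\begin{equation*}
D(c)=F(1,c)-\max_{k\ge2}F(k,c).
\end{equation*}
Conditioning on the maximum shows that $P(|D(c)|\le t)\le t$ for all $t>0$.

Fix a policy. Let $\mathcal G$ be the $\sigma$-field generated by its observations, its internal randomness, and the rewards $F(k,\cdot)$ for $k\ge2$. Given $\mathcal G$, the vector $F(1,\cdot)$ has the usual GP posterior, because the sampling rule contributes no factor involving $F(1,\cdot)$ to the likelihood. Let $s(c)^2$ be the posterior variance of $F(1,c)$, and let $N(x)$ be the number of evaluations of $(1,x)$.

The first lemma says that a small posterior variance requires many samples, and that a near tie with a large posterior variance causes false selections.

\begin{lemma}\label{lem:posterior}
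The following hold for every policy and every context $c$.
\begin{enumerate}
\item[(a)] If $h(c)=1$, then $s(c)^{-2}\le\|h\|_\Sigma^2+\sigma^{-2}\sum_xN(x)h(x)^2$.
\item[(b)] For $a>0$, we have $P\big(|D(c)|\le a,\ s(c)\ge a\big)\le PFS(c)+e^2\sqrt{a\,PFS(c)}$.
\end{enumerate}
\end{lemma}

A good policy must therefore resolve most near ties. When all contexts are strongly correlated, a constant share of the near ties occurs on one event of small probability. Samples saved outside this event cannot be spent on it. The factor $1/(a+w)$ below records this loss.

\begin{proposition}\label{prop:lower}
There is $\eta>0$, depending only on $K$, with the following property. Let $0<a\le1/2$, and suppose that a policy with budget $B$ has $PFS_E\le\eta a$. Then $B\gtrsim a^{-2}$.

Suppose further that $\Sigma$ has nonnegative entries and that $\Ctx$ is partitioned into cells. Suppose that each cell $Q$ has an associated set $Q^+\supset Q$ such that
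\begin{enumerate}
\item every context belongs to $Q^+$ for at most $b$ cells $Q$;
\item for every $c\in Q$ there is $h:\Ctx\to[-1,1]$, vanishing outside $Q^+$, with $h(c)=1$ and $\|h\|_\Sigma^2\le1/(2a^2)$.
\end{enumerate}
Then, with the convention $a/0=\infty$,
\begin{equation*}
B\gtrsim\frac{m}{b\,\tau\,a\,(a+w)},\quad\text{where}\quad
w=\max_{c,c'}\rho(c,c'),\quad
\tau=\max_Q\max_{c\in Q}\sum_{c'\in Q}\min\Big\{1,\frac{a}{\rho(c,c')}\Big\}.
\end{equation*}
\end{proposition}

\section{SAMPLING POLICY}

In this section, we describe the policy that gives the upper bounds. It estimates the rewards at increasing accuracy and settles a context once one alternative is clearly ahead. It asks for less confidence at later stages, as in the prior-calibrated elimination of \cite{Russo2026}. To respect a hard budget, it stops when too much of the context set remains open.

Fix $a\in(0,1]$ and $n>0$, and let $J$ be the largest integer with $2^Ja\le1$. For the levels $i=0,\dots,J$, set
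\begin{equation*}
a_i=2^ia,\qquad s_i=\frac{a_i}{4\sqrt{i+1}},\qquad
T_i=\frac{n s_i^2}{(i+1)^2}=\frac{na_i^2}{16(i+1)^3}.
\end{equation*}
The policy takes as input an \emph{estimation scheme}, which consists of the following.
\begin{itemize}
\item A partition $\Part_i$ of $\Ctx$ for each level. For $i\ge1$, each cell of $\Part_i$ meets $\lesssim1$ cells of $\Part_{i-1}$.
\item For each $Q\in\Part_i$, a fixed batch of $\lesssim s_i^{-2}$ evaluations.
\item For each $c\in Q$ and each $k$, an estimate $\mu_i(k,c)$ that is linear in the batch's observations of alternative $k$. The error $e_i(k,c)=\mu_i(k,c)-F(k,c)$ must have variance at most $s_i^2$.
\end{itemize}
The \emph{pointwise scheme} uses single contexts as cells and sample means of $\lceil\sigma^2/s_i^2\rceil$ observations as estimates. It is valid for every prior.

\begin{algorithm}[ht]
\caption{Capped Refinement for Contextual R\&S}
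\label{alg:main}
\begin{algorithmic}[1]
\STATE Mark every context as open.
\FOR{$i=J,J-1,\dots,0$}
\STATE Draw the batch of each cell of $\Part_i$ that contains an open context.
\STATE For each open $c$, if one $\mu_i(k,c)$ exceeds all the others by more than $a_i$, select this $k$ and close $c$.
\STATE If more than $T_i$ cells of $\Part_i$ still contain an open context, exit the loop.
\ENDFOR
\STATE {\bfseries Return:} the selections, with an arbitrary choice for each open context.
\end{algorithmic}
\end{algorithm}

For the analysis, we draw the noise of all batches in advance, so that every $\mu_i(k,c)$ is defined whether or not the policy uses it. Let $A_i(c)$ be the event that two of the estimates $\mu_i(\cdot,c)$ differ by at most $a_i$. Let $M_i$ be the number of cells of $\Part_i$ that contain a context $x$ for which $A_i(x)$ occurs.

\begin{proposition}\label{prop:upper}
For any estimation scheme, Algorithm \ref{alg:main} uses $\lesssim n+(J+1)|\Part_J|$ evaluations on every sample path. For every $c$, we have $P(A_i(c))\lesssim a_i$ and
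\begin{equation}\label{eq:upper}
PFS(c)\lesssim a+\sum_{i=0}^JP\big(A_i(c),\ M_i>T_i\big).
\end{equation}
\end{proposition}

The proposition also shows the role of the hard budget. Run the pointwise scheme with $n=\infty$. The sum in \eqref{eq:upper} vanishes, and the expected number of evaluations is
\begin{equation*}
\lesssim m(J+1)+m\sum_{i<J}a_{i+1}s_i^{-2}\lesssim m/a .
\end{equation*}
Thus, an \emph{expected} budget of order $m/\delta$ suffices for every prior, while a hard budget may have to be of order $m/\delta^2$.

\section{CONCLUSION}

We determined how much harder correlation can make Bayesian fixed-budget contextual R\&S. Relative to independent contexts, the budget can grow by a factor of order $m$ in general and of order $m^\gamma$ for the Mat\'ern priors of Assumption \ref{as:matern}, and by no more. A finite-budget analysis of a GP policy must therefore account for simultaneous near ties as well as for the reduction in posterior variance. We have not tracked the dependence on $K$, and the Mat\'ern results exclude $\nu=1$ and the case $d=1<\nu$. We also do not know whether the logarithm in Theorem \ref{thm:matern} can be removed.

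\appendix

\section{Proof of Lemma \ref{lem:matern}}

\begin{proof}
(a) Let $t=|c-c'|/L$. Since the kernel is positive,
\begin{equation*}
\rho(c,c')^2\asymp1-\Sigma(c,c')=\int(1-\cos t\omega_1)S(\omega)\,d\omega.
\end{equation*}
For $0<t\le1$, the integral is $\lesssim\int\min\{1,t^2|\omega|^2\}S(\omega)\,d\omega$ and $\gtrsim t^2\int_{|\omega|\le1/t}\omega_1^2S(\omega)\,d\omega$. Since $\nu\ne1$, both expressions have order $t^{2\alpha}$. For $t>1$, the claim follows because the kernel is decreasing.

(b) Fix a smooth $\psi:\mathbb R^d\to[0,1]$, supported in the open unit ball, with $\psi(0)=1$. Write $\psi(x)=\int e^{\mathrm i\langle\omega,x\rangle}\hat\psi(\omega)\,d\omega$. With $t=r/L\le1$, set
\begin{equation*}
h(x)=\psi\Big(\frac{x-c}r\Big)=\int e^{\mathrm i\langle\omega,x-c\rangle/L}\,t^d\hat\psi(t\omega)\,d\omega.
\end{equation*}
We have $y^\top\Sigma y=\int|\sum_xy(x)e^{\mathrm i\langle\omega,x\rangle/L}|^2S(\omega)\,d\omega$. Applying the Cauchy--Schwarz inequality to $y^\top h$ gives
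\begin{equation*}
\|h\|_\Sigma^2\le\int\frac{t^{2d}|\hat\psi(t\omega)|^2}{S(\omega)}\,d\omega
\lesssim t^{-2\nu}\int|\hat\psi(\omega)|^2(1+|\omega|^2)^{\nu+d/2}\,d\omega\lesssim t^{-2\nu}.
\end{equation*}

(c) Let $p=\lfloor\nu\rfloor$, and let $f_1,\dots,f_q$ be a basis for the restrictions to $Q$ of the polynomials of degree at most $p$. Choose $x_1,\dots,x_q\in Q$ to maximize $|\det(f_l(x_j))|$. By Cramer's rule, the associated Lagrange functions satisfy $|\lambda_j|\le1$ on $Q$. They reproduce polynomials of degree at most $p$ on $Q$, and in particular they sum to one. Taylor expansion about $x$ now gives
\begin{equation*}
\Big|e^{\mathrm i\langle\omega,x\rangle/L}-\sum_j\lambda_j(x)e^{\mathrm i\langle\omega,x_j\rangle/L}\Big|\lesssim\min\big\{1,(r|\omega|/L)^{p+1}\big\}.
\end{equation*}
The variance in question is the integral against $S$ of the square of the left side. Since $S(\omega)\lesssim|\omega|^{-2\nu-d}$ and $p+1>\nu$, it is $\lesssim(r/L)^{2\nu}$.
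\end{proof}

We will also use two elementary lattice estimates, valid for all $R>0$ when $d>\alpha$. The second is a rescaling of the first:
\begin{equation}\label{eq:lattice}
\sum_{z\in\mathbb Z^d:\,0<|z|\le R}|z|^{-\alpha}\lesssim R^{d-\alpha},\qquad
\sum_{x\in\Ctx:\,0<|x-c|\le R}|x-c|^{-\alpha}\lesssim mR^{d-\alpha}.
\end{equation}

\section{Proofs of the Lower Bounds}

\subsection{Proof of Lemma \ref{lem:posterior}}
\begin{proof}
(a) Write $F(1,x)=\phi_x^\top\xi$, where $\phi_x$ is column $x$ of $\Sigma^{1/2}$ and $\xi$ is standard normal. Given $\mathcal G$, the precision matrix of $\xi$ is $A=I+\sigma^{-2}\sum_xN(x)\phi_x\phi_x^\top$. If $\Sigma^{1/2}z=h$, then
\begin{equation*}
1=(\phi_c^\top z)^2\le(\phi_c^\top A^{-1}\phi_c)(z^\top Az)=s(c)^2\Big(|z|^2+\sigma^{-2}\sum_xN(x)h(x)^2\Big).
\end{equation*}
Minimizing over $z$ gives the claim.

(b) Let $Y=D(c)$ if $\pi^B(c)=1$, and let $Y=-D(c)$ otherwise. The event $Y<0$ implies a false selection, so $P(Y<0)\le PFS(c)$. Given $\mathcal G$, the variable $Y$ is Gaussian with variance $s(c)^2$. Whatever its mean, its conditional density $f$ satisfies
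\begin{equation*}
f(y)=e^{2y^2/s(c)^2}\sqrt{f(-y)f(3y)}.
\end{equation*}
The exponential factor is at most $e^2$ when $0\le y\le a\le s(c)$. By the Cauchy--Schwarz inequality,
\begin{equation*}
P\big(0\le Y\le a,\ s(c)\ge a\big)\le e^2\Big(\E\int_0^af(-y)\,dy\Big)^{1/2}\Big(\E\int_0^af(3y)\,dy\Big)^{1/2}.
\end{equation*}
The first expectation is at most $PFS(c)$. The second is at most $P(|D(c)|\le3a)/3\le a$. Adding $P(Y<0)$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
\begin{proof}
Let $U(c)=\{|D(c)|\le a\}$. Let $\varphi$ be the standard normal density, and set
\begin{equation*}
p_0=\int_{-1}^1\varphi(t)\,dt,\qquad\kappa=2\varphi(2)p_0^{2K-1}<1,\qquad\eta=\kappa^2/400.
\end{equation*}
By requiring $|F(k,c)|\le1$ for all $k\ge2$ and then integrating over $F(1,c)$, we get
\begin{equation}\label{eq:tie}
P\Big(U(c),\ \max_k|F(k,c)|\le2\Big)\ge2a\varphi(2)p_0^{K-1}\ge\kappa a.
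\end{equation}
On the other hand, Lemma \ref{lem:posterior}(b) and Jensen's inequality give
\begin{equation}\label{eq:unresolved}
\frac1m\sum_cP\big(U(c),\ s(c)\ge a\big)\le(\eta+e^2\sqrt\eta)\,a\le\kappa a/2.
\end{equation}

For the first claim, apply Lemma \ref{lem:posterior}(a) with $h=\Sigma(\cdot,c)$, which has $\|h\|_\Sigma\le1$ and $|h|\le1$. This gives $s(c)^{-2}\le1+B/\sigma^2$. If $B\le\sigma^2/(2a^2)$, then $s(c)\ge a$ on every sample path, and \eqref{eq:tie} contradicts \eqref{eq:unresolved}.

We prove the second claim in three steps.

\emph{Step 1: many near ties occur on one event.} Fix $c_0\in\Ctx$, and let $G=\{|D(c_0)|\le a+6w\}$, so that $P(G)\le a+6w$. For any $c$, we can write
\begin{equation*}
F(k,c_0)=\Sigma(c,c_0)F(k,c)+\rho(c,c_0)Z_k,
\end{equation*}
where $Z_1,\dots,Z_K$ are independent standard normal variables, independent of $F(\cdot,c)$. Since $\Sigma(c,c_0)\in[0,1]$, we have $1-\Sigma(c,c_0)\le\rho(c,c_0)\le w$. Suppose that the event in \eqref{eq:tie} occurs and that all $|Z_k|\le1$. Then $|F(k,c_0)-F(k,c)|\le3w$ for every $k$, so $G$ occurs. The first inequality in \eqref{eq:tie} therefore gives $P(U(c)\cap G)\ge\kappa a$. Combining this with \eqref{eq:unresolved},
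\begin{equation}\label{eq:resolved}
\sum_cP\big(U(c),\ G,\ s(c)<a\big)\ge\kappa ma/2.
\end{equation}

\emph{Step 2: few cells can be resolved.} Call $Q$ heavy if $s(c)<a$ for some $c\in Q$. By Lemma \ref{lem:posterior}(a) and condition (2), a heavy cell has $\sum_{x\in Q^+}N(x)\ge\sigma^2/(2a^2)$. By condition (1), there are at most $T=2bBa^2/\sigma^2$ heavy cells on every sample path.

\emph{Step 3: near ties are spread over the cells.} Let $W_Q=\sum_{c\in Q}\mathbf 1_{U(c)}$. Given $F(1,c)$ and the rewards of alternatives $k\ge2$, the event $U(c)$ is determined, and $D(c')$ is Gaussian with standard deviation $\rho(c,c')$. Hence $P(U(c)\cap U(c'))\le a\min\{1,a/\rho(c,c')\}$, and $\sum_Q\E W_Q^2\le ma\tau$. By \eqref{eq:resolved} and two applications of the Cauchy--Schwarz inequality,
\begin{equation*}
\frac{\kappa ma}2\le\E\Big[\mathbf 1_G\sum_{Q\text{ heavy}}W_Q\Big]
\le\E\Big[\mathbf 1_G\Big(T\sum_QW_Q^2\Big)^{1/2}\Big]
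\le\sqrt{T\,(a+6w)\,ma\tau}.
\end{equation*}
Rearranging gives $B\ge\kappa^2\sigma^2m/\big(8b\tau a(a+6w)\big)$.
\end{proof}

\subsection{Lower Bounds in Theorems \ref{thm:eq} and \ref{thm:matern}}
\begin{proof}
Take $\delta_0\le\eta/2$ and $a=\delta/\eta$. The first claim of Proposition \ref{prop:lower} gives $B\gtrsim\delta^{-2}$ for every prior. It remains to obtain the terms that involve $m$.

For Theorem \ref{thm:eq}(ii), use single contexts as cells, with $Q^+=Q$ and $h$ the indicator of $c$. Then $b=\tau=1$. Since $\Seq\succeq\varepsilon^2I$ and $a\le\varepsilon/2$, we have $\|h\|_\Sigma^2\le\varepsilon^{-2}\le1/(2a^2)$. Also $w\le\sqrt2\,\varepsilon$. The proposition gives $B\gtrsim m/(\varepsilon\delta)$.

For Theorem \ref{thm:matern}, let $r=\beta La^{1/\nu}$. We choose the constant $\beta$ so large that the bound in Lemma \ref{lem:matern}(b) is at most $1/(2a^2)$, and then choose $\delta_0$ so small that $r\le L$. Tile $\mathbb R^d$ by half-open cubes of side $r$, and use their nonempty intersections with $\Ctx$ as cells. Let $Q^+$ consist of the contexts in the same cube as $Q$ or in an adjacent cube, so that $b=3^d$. Lemma \ref{lem:matern}(a) and \eqref{eq:lattice} give $w\lesssim1/\Lambda$ and
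\begin{equation*}
\tau\lesssim1+aL^\alpha mr^{d-\alpha}\asymp1+ma\,L^da^{(d-\alpha)/\nu}.
\end{equation*}
If $a\le1/\Lambda$, the proposition yields
\begin{equation*}
B\gtrsim\frac{\Lambda m}{a\tau}\gtrsim\frac\Lambda{a^2}\min\big\{ma,\ L^{-d}a^{-(d-\alpha)/\nu}\big\}\gtrsim\frac{\min\{u,v\}}{\delta^2}.
\end{equation*}
If $a>1/\Lambda$, then $L>1$ and $La^{1/\nu}\ge La^{1/\alpha}>1$. In this case $v\lesssim(La^{1/\nu})^{-(d-\alpha)}\le1$, and the bound $B\gtrsim\delta^{-2}$ suffices.
\end{proof}

\section{Proofs of the Upper Bounds}

All rewards and all pre-drawn noise variables are linear functions of one finite-dimensional standard normal vector $\xi$. Estimation errors may be correlated with the rewards, and the following lemma handles this dependence. We call $R$ a \emph{threshold} if it is a nonnegative constant plus a seminorm of $\xi$. We write $\|R\|_2=(\E R^2)^{1/2}$.

\begin{lemma}\label{lem:smallball}
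Let $X$ and $X'$ be linear functions of $\xi$ with variance one, and let $R$ and $R'$ be thresholds.
\begin{enumerate}
\item[(a)] $P(|X|\le R)\le2\|R\|_2$.
\item[(b)] If $\rho=\sqrt{1-\mathrm{Corr}(X,X')^2}>0$, then
\begin{equation*}
P\big(|X|\le R,\ |X'|\le R'\big)\le8\|R\|_2\big(\|R\|_2+\|R'\|_2\big)/\rho.
\end{equation*}
\item[(c)] If $Z$ is a linear function of $\xi$ with $\|Z\|_2\le s\le1/2$, then for $t>0$,
\begin{equation*}
P\big(|X|\le|Z|,\ |Z|>t\big)\le2s\,e^{-t^2/(8s^2)}.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=\|R\|_2$ and $r'=\|R'\|_2$. Setting some coordinates of $\xi$ to zero, in any orthonormal basis, is a conditional expectation. By Jensen's inequality, it does not increase the $L^2$ norm of a threshold. In particular, the seminorm in $R$ is at most $r$ on every unit vector, and likewise for $R'$. We rotate coordinates so that $X=\xi_1$, and we use $P(|\xi_j|\le y)\le y$.

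(a) We may assume $r<1/2$. Let $U$ be the value of $R$ with $\xi_1$ set to zero. The event implies $|\xi_1|\le U+r|\xi_1|$, and hence $|\xi_1|\le2U$. Since $U$ is independent of $\xi_1$, the probability is at most $2\E U\le2r$.

(b) Let $t=(r+r')/\rho\ge r$. If $t\ge1/4$, the claim follows from (a). Otherwise, rotate further so that $X'=\mathrm{Corr}(X,X')\,\xi_1+\rho\,\xi_2$. Let $U$ and $U'$ be the values of $R$ and $R'$ with $\xi_1$ and $\xi_2$ set to zero. Put $V=(U+U')/\rho\ge U$ and $Y=|\xi_1|+|\xi_2|$. Since $\rho|\xi_2|\le|X|+|X'|$, the event implies
\begin{equation*}
|\xi_1|\le U+rY,\qquad|\xi_2|\le V+tY.
\end{equation*}
Adding these gives $Y\le4V$. Thus $|\xi_1|\le U+4rV$ and $|\xi_2|\le4V$. The pair $(U,V)$ is independent of $(\xi_1,\xi_2)$, with $\|U\|_2\le r$ and $\|V\|_2\le t$. The probability is therefore at most $\E[4V(U+4rV)]\le4rt+16rt^2\le8rt$.

(c) Write $Z=\theta X+Z'$, where $Z'$ is independent of $X$, $|\theta|\le1/2$, and $\|Z'\|_2\le s$. If $|X|\le|Z|$, then $|Z|\le2|Z'|$. The probability is therefore at most $\E[2|Z'|\,\mathbf 1\{2|Z'|>t\}]\le2s\,e^{-t^2/(8s^2)}$.
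\end{proof}

We apply the lemma to the normalized gaps $X_{kk'}(c)=(F(k,c)-F(k',c))/\sqrt2$ for $k\ne k'$. Union bounds over pairs of alternatives cost only a constant. For any two pairs,
\begin{equation}\label{eq:corr}
\big|\mathrm{Corr}\big(X_{kk'}(c),X_{ll'}(x)\big)\big|\le|\Sigma(c,x)|.
\end{equation}

\subsection{Proof of Proposition \ref{prop:upper}}
\begin{proof}
Level $J$ uses $\lesssim|\Part_J|s_J^{-2}\lesssim(J+1)|\Part_J|$ evaluations. Level $i-1$ is reached only if at most $T_i$ cells of $\Part_i$ contain an open context. Since $s_i\le2s_{i-1}$, it then uses $\lesssim T_is_{i-1}^{-2}\lesssim n/(i+1)^2$ evaluations. Summing over $i$ gives the budget bound.

If $A_i(c)$ occurs, then for some $k\ne k'$,
\begin{equation}\label{eq:close}
|X_{kk'}(c)|\le a_i+|e_i(k,c)|+|e_i(k',c)|.
\end{equation}
The right side is a threshold with $L^2$ norm at most $2a_i$. Lemma \ref{lem:smallball}(a) gives $P(A_i(c))\lesssim a_i$.

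Suppose that $c$ is closed at level $i$ with selection $k$, while $F(k',c)>F(k,c)$. Then $Z=(e_i(k,c)-e_i(k',c))/\sqrt2$ exceeds both $|X_{kk'}(c)|$ and $a_i/\sqrt2$. Errors for different alternatives are independent, so $\|Z\|_2\le s_i\le1/4$. By Lemma \ref{lem:smallball}(c), this has probability at most $2s_ie^{-(i+1)}$ for each pair. The probability that $c$ is closed wrongly at some level is therefore $\lesssim a\sum_i(2/e)^i\lesssim a$.

If $c$ is never closed, then either it is open after level $0$, or the loop exits at some level $i$ with $c$ open. The first case implies $A_0(c)$, which has probability $\lesssim a$. The second implies $A_i(c)$ and $M_i>T_i$. This proves \eqref{eq:upper}.
\end{proof}

\subsection{Upper Bounds in Theorem \ref{thm:eq}}
\begin{proof}
In each part we bound $PFS_M$ in terms of $a$, and then take $a$ to be a sufficiently small constant multiple of $\delta$.

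(i) Evaluate every alternative-context pair $\lceil\sigma^2/a^2\rceil$ times and select by sample means. A false selection at $c$ implies that some $|X_{kk'}(c)|$ is at most the sum of the two absolute estimation errors. Lemma \ref{lem:smallball}(a) gives $PFS(c)\lesssim a$.

(iii) Evaluate every alternative $\lceil\sigma^2/a^2\rceil$ times in one context, and use these sample means for all contexts. The errors have variance at most $a^2+2\varepsilon^2$, so the same argument gives $PFS(c)\lesssim a+\varepsilon$. This suffices when $\varepsilon\le\delta_0\delta$ and $\delta_0$ is small.

(ii) Run Algorithm \ref{alg:main} with the pointwise scheme and $n=H/a^2$, where $H=1+ma/\varepsilon$. Since $(J+1)m\lesssim m/a\le n$, the budget is $\lesssim n$.

Write $F(k,c)=\sqrt{1-\varepsilon^2}\,g_k+\varepsilon\,\xi_{kc}$ with independent standard normal $g_k$ and $\xi_{kc}$. Given $g=(g_k)_k$, the events $A_i(c)$ are independent across contexts and have a common probability $p_i(g)$. Each difference of estimates has conditional standard deviation at least $\varepsilon$, so $p_i(g)\lesssim a_i/\varepsilon$. Also $\E p_i(g)=P(A_i(c))\lesssim a_i$. The second moment of a binomial variable now gives
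\begin{equation*}
\E\big[M_i^2\,\mathbf 1_{A_i(c)}\big]\lesssim\E\big[p_i(g)(1+mp_i(g))^2\big]\lesssim a_i4^iH^2.
\end{equation*}
Since $T_i=4^iH/(16(i+1)^3)$, Markov's inequality gives $P(A_i(c),\,M_i>T_i)\lesssim a(i+1)^62^{-i}$. By \eqref{eq:upper}, $PFS(c)\lesssim a$.
\end{proof}

\subsection{Upper Bound in Theorem \ref{thm:matern}}
\begin{proof}
In this proof, $u$ and $v$ are evaluated with $a$ in place of $\delta$. Let $H=1+\min\{u,v\}\log^4(2+v/u)$ and $n=H/a^2$. We show that a budget $\lesssim n$ gives $PFS_M\lesssim a$. The theorem follows by taking $a$ to be a small constant multiple of $\delta$, which changes $H$ by at most a constant factor.

\emph{The scheme.} Let $\Part_i$ be the partition of $\Ctx$ induced by a tiling with cubes of side $r_i=\beta'Ls_i^{1/\nu}$. The constant $\beta'\le1$ is chosen so that the variance in Lemma \ref{lem:matern}(c) is at most $s_i^2/2$. In each cell, evaluate each alternative $\lceil2q\sigma^2/s_i^2\rceil$ times at each of the points $x_1,\dots,x_q$ from that lemma. With $\bar Y(k,x_j)$ denoting the sample means, set
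\begin{equation*}
\mu_i(k,x)=\sum_j\lambda_j(x)\bar Y(k,x_j).
\end{equation*}
The error variance is at most $s_i^2$, and $r_i/r_{i-1}\le2^{1/\nu}$. This is therefore an estimation scheme.

\emph{The budget.} We have $s_J\asymp(J+1)^{-1/2}$ and $J\le\log_2(1/a)$, so
\begin{equation*}
(J+1)|\Part_J|\lesssim(J+1)^{1+d/(2\nu)}\min\{m,1+L^{-d}\}\lesssim a^{-1}\big(1+\min\{m,L^{-d}\}\big).
\end{equation*}
Since $a\min\{m,L^{-d}\}\le\min\{u,v\}$, this is $\lesssim n$. By Proposition \ref{prop:upper}, the budget is $\lesssim n$.

\emph{The number of open cells.} We claim that
\begin{equation}\label{eq:count}
\E\big[M_i\,\mathbf 1_{A_i(c)}\big]\lesssim a_i\big(1+\min\{2^iu,v\}\big).
\end{equation}
We bound the left side in three ways. First, $M_i\le m$ gives the bound $a_im$.

Second, we count contexts. By \eqref{eq:corr}, \eqref{eq:close}, and Lemma \ref{lem:smallball}(b), we have $P(A_i(c)\cap A_i(x))\lesssim a_i^2/\rho(c,x)$ for $x\ne c$. Since $\Ctx$ has bounded diameter, Lemma \ref{lem:matern}(a) gives
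\begin{equation}\label{eq:invrho}
1/\rho(c,x)\lesssim\Lambda|c-x|^{-\alpha}.
\end{equation}
Summing over $x$ with \eqref{eq:lattice} gives the bound $a_i(1+\Lambda ma_i)=a_i(1+2^iu)$.

Third, we count cells. Let $Q\in\Part_i$ have design points $x_1,\dots,x_q$. Since $\sum_j\lambda_j=1$ and $|\lambda_j|\le1$, every $x\in Q$ satisfies
\begin{equation*}
|\mu_i(k,x)-F(k,x_1)|\le\sum_j|\bar Y(k,x_j)-F(k,x_1)|.
\end{equation*}
Hence, if $A_i(x)$ occurs for some $x\in Q$, there is a pair $l\ne l'$ with
\begin{equation*}
|X_{ll'}(x_1)|\le R':=a_i+\sum_k\sum_j|\bar Y(k,x_j)-F(k,x_1)|.
\end{equation*}
The threshold $R'$ does not depend on $x$. By Lemma \ref{lem:matern}(a),
\begin{equation*}
\|R'\|_2\lesssim a_i+s_i+(r_i/L)^\alpha\lesssim a_i^{\alpha/\nu},
\end{equation*}
where we used $a_i\le1$ and $\alpha\le\nu$. By Lemma \ref{lem:smallball}(b), a cell $Q$ not containing $c$ contributes $\lesssim a_i^{1+\alpha/\nu}/\rho(c,x_1)$ to the left side of \eqref{eq:count}.

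The cube that contains $c$ and its adjacent cubes contribute at most $3^dP(A_i(c))\lesssim a_i$. Any other nonempty cube, at integer offset $z$ from the cube of $c$, has $r_i|z|\lesssim|c-x_1|\lesssim1$. By \eqref{eq:invrho} and \eqref{eq:lattice}, the sum of $1/\rho(c,x_1)$ over these cubes is $\lesssim\Lambda r_i^{-d}$. We obtain the bound $a_i(1+\Lambda r_i^{-d}a_i^{\alpha/\nu})$. Since $d>\alpha$,
\begin{equation*}
\Lambda r_i^{-d}a_i^{\alpha/\nu}\asymp\Lambda L^{-d}(i+1)^{d/(2\nu)}(2^ia)^{-(d-\alpha)/\nu}\lesssim\Lambda L^{-d}a^{-(d-\alpha)/\nu}.
\end{equation*}
The smallest of the three bounds gives \eqref{eq:count}.

\emph{The error.} By Markov's inequality and \eqref{eq:count},
\begin{equation*}
\sum_{i=0}^JP\big(A_i(c),\ M_i>T_i\big)\lesssim\frac1{na}\sum_{i\ge0}(i+1)^3\big(2^{-i}+\min\{u,2^{-i}v\}\big).
\end{equation*}
If $v\le u$, the last sum is $\lesssim1+v$. If $v>u$, splitting it at $i=\log_2(v/u)$ shows that it is $\lesssim1+u\log^4(2+v/u)$. In both cases the right side is $\lesssim H/(na)=a$. By \eqref{eq:upper}, $PFS(c)\lesssim a$ for every $c$.
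\end{proof}

\end{document}
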